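# Typical and rare fluctuations in globally coupled populations of spiking neurons with finite-memory adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed description of $N$ spiking neurons at the population level requires the expected activity given the past activity alone. We determine this quantity for identical, globally coupled neurons whose hazard is bounded above and away from zero. The hazard may depend arbitrarily on the population history and on the neuron's own spikes within a finite memory time. Up to an error $O(1/N)$, the expected activity is the rate of a single neuron whose law is tilted to reproduce the observed activity. The bound is uniform in time and holds for every history of bounded activity, however improbable. For any event composed of such histories on a fixed time interval, the resulting population equation gives the correct probability up to a factor. This factor tends to one if the probability is $e^{-o(N)}$ and stays bounded if it is $e^{-O(N)}$. For spike-response networks with Lipschitz hazard and kernels of finite duration that satisfy a recurrence condition, the equation also gives the correct exponent of exponentially long lifetimes.

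## I. Introduction

Local circuits of the brain contain populations of a few hundred similar neurons, and at this size the population activity fluctuates. Some of the most consequential fluctuations are rare: they produce errors in decision networks [1] and terminate states of persistent activity. A population theory should therefore generate the activity $A(t)$ from its own past, and it should give rare episodes their correct weight.

Deger, Schwalger, Naud and Gerstner [2] identified the quantity that such a theory needs. It is the expected activity $a(t)$ in the ensemble of all populations that share one activity history $H$. They approximated it by the integral that governs the infinite system [3],

$$a(t)\approx\int^t P_H(t,\hat t)\,A(\hat t)\,d\hat t, \tag{1}$$

where $P_H(t,\hat t)$ is the density of the next spike after a spike at $\hat t$. They added Gaussian noise and treated adaptation in the quasi-renewal approximation [4]. A later refinement [5] adds a heuristic term that accounts for the conservation of the number of neurons. A simplified version of that equation is well posed and stable [6].

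Rigorous results for the network itself include mean-field limits with refractoriness and adaptation [7, 8] and a central limit theorem [9]. These describe typical histories. We know of no published error bound for a closed population equation of such neurons that covers atypical histories. On these, both (1) and its refinement can be wrong at order one (Sec. II C).

Here we evaluate the ensemble average of Ref. [2] to order $1/N$ for every history of bounded activity. We assume global coupling, a finite single-neuron memory, and a hazard bounded above and away from zero. No renewal approximation, smoothness, stationarity or weak coupling is needed for this result.

The form of the answer follows the Gibbs conditioning principle: conditioning a sum of independent variables tilts the law of each summand [10]. For a scalar sum the error is of order $1/N$ under regularity conditions [11]. The same principle underlies algorithms for inference from aggregate observations [12]. For renewal neurons our problem concerns a permanent and the tilt is a Sinkhorn scaling [13], a connection studied in Refs. [14–16]. The difficulty in our setting is that every observed spike imposes its own constraint. There are of order $Nt$ constraints, the history is arbitrary, and the error must not grow with $t$.

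We first define the model and the population equation. We then state the error bound and its consequences for rare events and lifetimes. The proofs are in the appendices.

## II. Results

### A. Globally coupled neurons with finite memory.

Consider $N\ge12$ neurons started at time $0$. Let $X^i$ be the set of spike times of neuron $i$. The history $H=H(t)$ is the set of all spike times in $[0,t)$, without neuron labels. The population activity $A$ carries a delta function of weight $1/N$ at each spike.

Neuron $i$ fires with conditional intensity, or hazard, $\rho_H(t|X^i)$. The measurable function $\rho$ is the same for all neurons and satisfies two conditions.

- **(M1)** $\rho_H(t|X)$ depends on $X$ only through $X\cap[t-1,t)$.
- **(M2)** $0<\rho_-\le\rho_H(t|X)\le\rho_+<\infty$.

The memory time in (M1) is arbitrary and serves as the unit of time. The dependence on $t$ and $H(t)$ is unrestricted, which allows for stimuli and recurrent input. An example is the spike-response model

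$$\rho_H(t|X)=\Phi\Big((\kappa*A)(t),\ \sum_{s\in X}\eta(t-s)\Big). \tag{2}$$

The adapting neuron of Ref. [2] has $\Phi(h,\vartheta)\propto e^{h-\vartheta}$. It satisfies (M1) and (M2) once $\Phi$ is clipped to $[\rho_-,\rho_+]$ and $\eta$ is cut off at a finite time.

Given $H$, a single spike train $X\subset H$ has likelihood

$$f(X)=\prod_{s\in X}\rho_H(s|X)\;\exp\Big(-\int_0^t\rho_H(s|X)\,ds\Big).$$

For $G\subset H$, define

$$Z_M(G)=\sum f(X^1)\cdots f(X^M),$$

where the sum runs over all assignments of the spikes of $G$ to $M$ neurons. By the likelihood formula for point processes [17], the labeled spikes have density $\prod_i f(X^i)$. Hence $H$ has density $Z_N(H)$, and the pooled spike train has conditional intensity $Na(t)$ with

$$a(t)=\sum_{X\subset H}\frac{f(X)\,Z_{N-1}(H\setminus X)}{Z_N(H)}\;\rho_H(t|X). \tag{3}$$

This expression is exact, but it involves all $N^{|H|}$ assignments.

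### B. The tilted population equation.

We replace (3) by a problem for one neuron. Attach a weight $z_s>0$, called a fugacity, to each spike. With $z^X=\prod_{s\in X}z_s$, set

$$\mu_z(X)=\frac{f(X)z^X}{F_H(z)},\qquad F_H(z)=\sum_{X\subset H}f(X)z^X .$$

We require that the mean spike train of this neuron equal the observed activity:

$$\mu_z(s\in X)=1/N\quad\text{for all }s\in H. \tag{4}$$

Equation (4) has a unique solution. It is the stationarity condition for

$$V(H)=\min_z\Big[N\ln F_H(z)-\sum_{s\in H}\ln z_s\Big], \tag{5}$$

and the bracket is strictly convex and coercive in $\ln z$ because $f>0$. With this solution, define

$$\hat a(t)=\sum_{X\subset H}\mu_z(X)\,\rho_H(t|X). \tag{6}$$

The *tilted population equation* generates pooled spikes with intensity $N\hat a(t)$, where $z$ is determined from the current history at each $t$. The intensity is bounded, so this defines a unique law $\hat{\mathbb P}$. We write $\mathbb P$ for the law of the pooled spikes of the network.

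The equation is particularly simple if the hazard depends on $X$ only through the last spike time $\hat t$. Put $\hat t=0$ before the first spike, and accordingly add $\delta(t)$ to $A$. Let $S_H$ be the survivor function. Then $\hat a(t)=\varphi(t)$, where

$$\varphi(s)=\int_{[0,s)}P_H(s,\hat t)\frac{A(\hat t)}{\psi(\hat t)}\,d\hat t,\qquad
\psi(\hat t)=S_H(t,\hat t)+\int_{(\hat t,t)}P_H(s,\hat t)\frac{A(s)}{\varphi(s)}\,ds. \tag{7}$$

To see this, let $\psi(s)$ be the total tilted weight of the continuations of a spike at $s$. Let $F_H(z)z_s\varphi(s)$ be the total weight of the spike sequences that end at $s$. Then (4) reads $z_s\varphi(s)\psi(s)=1/N$, and eliminating $z$ from the forward and backward recursions gives (7).

Thus (1) is corrected by a weight $1/\psi$, where $\psi$ solves an adjoint equation. If $A$ solves the equation of the infinite system, then $\varphi=A$ and $\psi=1$ solve (7).

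### C. Accuracy for every history.

Call a history *$K$-bounded* if each interval $[j-1,j)$, with $j$ an integer, contains at most $KN$ spikes.

**Theorem 1.** *Assume (M1) and (M2). For every $K$ there is a constant $C=C(K,\rho_-,\rho_+)$ such that, for all $N\ge12$, all $t>0$ and all $K$-bounded histories $H$,*

$$|a(t)-\hat a(t)|\le \frac CN. \tag{8}$$

*Moreover, if $H$ contains $n$ spikes, its log-likelihood satisfies*

$$\big|\ln Z_N(H)-V(H)+n\big|\le\frac{Cn}{N}. \tag{9}$$

The restriction on histories is mild. Under either law, and given any past, the count in a unit interval is dominated by a Poisson variable of mean $N\rho_+$. It therefore exceeds $KN$ with probability at most

$$\exp\big[-NK\ln\big(K/(e\rho_+)\big)\big]. \tag{10}$$

The exponent can be made as large as desired by the choice of $K$.

The proof (Appendix A) removes one neuron together with its spikes. The error for $N$ neurons is nearly the *mean* of the errors for the remaining $N-1$. The constraint (4) also bounds it by a constant times their *standard deviation*. These two facts together force a contraction, however large that constant is. The argument combines the cavity method [18], the use of conditioning to reduce correlations [19], and Widman's hole-filling device [20].

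An example shows what the tilt corrects. Let the hazard be a constant $\rho_0$ up to time $1/2$. Just afterwards, let it be $\rho_1$ for neurons that have not yet fired and $\rho_2\ne\rho_1$ for the others. Take a history consisting of a brief burst of $bN$ spikes immediately before time $1/2$, with $0<b<1$. The labels of these spikes are independent and uniform. For large $N$, both (3) and (6) give

$$\rho_1e^{-b}+\rho_2(1-e^{-b}).$$

Equation (1) gives $\rho_1e^{-\rho_0/2}+\rho_2b$. The refinement [5, 6] adds $1-\int S_HA$ times the average of the hazard with weights $S_H(1-S_H)A$. It gives $\rho_1(1-b)+\rho_2b$.

### D. Probabilities of rare events.

Because (8) holds history by history, it controls events of arbitrarily small probability (Appendix B).

**Theorem 2.** *Assume (M1) and (M2). Let $t_0\ge0$ and $T\ge1$ be integers, and condition both laws on the same $K$-bounded history before $t_0$. For every event $E$ of positive probability that consists of $K$-bounded continuations up to time $t_0+T$,*

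$$\Big|\sqrt{-\ln\mathbb P(E)}-\sqrt{-\ln\hat{\mathbb P}(E)}\Big|\le C\sqrt{T/N}, \tag{11}$$

*where $C=C(K,\rho_-,\rho_+)$.*

For such events, (11) covers three regimes.

- The two probabilities always differ by at most $C\sqrt{T/N}$.
- For fixed $T$, their ratio tends to one whenever $\mathbb P(E)\ge e^{-o(N)}$.
- For fixed $T$ and $B$, their ratio stays between two positive constants whenever $\mathbb P(E)\ge e^{-BN}$.

The last case includes exponentially small error probabilities of decisions read out from the activity in a trial of fixed duration.

### E. Lifetimes of metastable states.

Consider the model (2) with a Lipschitz function $\Phi$ taking values in $[\rho_-,\rho_+]$, and with bounded kernels $\kappa,\eta$ that vanish outside $(0,1]$. These are fixed as $N\to\infty$. The *state* $\xi$ at an integer time consists of the labeled spikes of the preceding unit interval. The states form a Markov chain.

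Let $h^\xi$ and $\vartheta_i^\xi$ be the contributions of these spikes to the input and to the threshold of neuron $i$ during the next unit interval. We compare states by

$$d(\xi,\xi')=\|h^\xi-h^{\xi'}\|_{L^1}+\min_{\pi}\frac1N\sum_i\|\vartheta^\xi_i-\vartheta^{\xi'}_{\pi(i)}\|_{L^1},$$

where $\pi$ runs over permutations of the neurons.

The *escape time* $\Theta$ is the first integer $j\ge1$ for which the pooled spikes of $[j-1,j)$, shifted to $[0,1)$, lie in a prescribed measurable set. This set may depend on $N$. For example, $\Theta$ may be the first time the binned activity falls below a threshold. We assume the following recurrence condition.

- **(R)** For every $\delta>0$ and all large $N$, there is a nonempty measurable set of states of diameter at most $\delta$ with the following property. From every state, with probability at least $1/2$, the chain escapes or visits this set within time $N^{1/4}$.

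Condition (R) says that, until it escapes, the network keeps returning to the vicinity of one macroscopic state. It involves no estimate of a small probability. It is a hypothesis here and has to be checked for a given network.

**Theorem 3.** *For this model, assume (R), and assume that $\mathbb P(N\le\Theta\le e^{BN})\to1$ for some $B>0$. Then there are numbers $\Delta_N$ such that*

$$N^{-1}\ln\Theta-\Delta_N\longrightarrow0$$

*in probability, both for the network and for the tilted population equation.*

The proof is in Appendix C.

### F. Coupled populations.

Suppose that a fixed number of populations, of sizes $N_k\ge12$, satisfy (M1) and (M2), with hazards that depend on all the pooled histories. Given these histories, the likelihood factorizes over the populations. Theorem 1 therefore applies to each population separately. The proof of Theorem 2, applied to each factor of the likelihood ratio, gives (11) with $1/N$ replaced by $\sum_k1/N_k$.

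## III. Conclusions

For globally coupled neurons satisfying (M1) and (M2), the average over all populations with a given history of bounded activity reduces, to order $1/N$, to a convex problem for one neuron. Adaptation enters through the full single-neuron likelihood. The resulting equation describes typical fluctuations and exponentially rare ones. Equation (9) also provides a likelihood for fitting single-neuron parameters to pooled recordings, with an error of order one per unit time.

Several limitations remain. Our constants are large and depend on the memory time through the dimensionless bounds $K$ and $\rho_\pm$. The lower bound on the hazard excludes a strictly absolute refractory period. Random connectivity and infinite memory are not treated. Theorem 3 compares the exponents of lifetimes and leaves their prefactors open. Finally, we do not claim that solving (4) is faster than simulating the network.

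## Appendix A: Detailed derivation of Theorem 1

### 1. Notation and exact identities

Fix $t$ and a $K$-bounded history $H$. The subscript $H$ of the hazard stays frozen, so that $f$ remains the same function when we delete spikes.

Split $H$ into blocks $B_j=H\cap[j-1,j)$, $j\in\mathbb Z$. Write $j(s)$ for the block index of $s$, and put $X_j=X\cap B_j$. By (M1) and (M2),

$$f(X)=\prod_jf_j(X_{j-1},X_j),\qquad R^{-1-|\sigma'|}\le f_j(\sigma,\sigma')\le R^{1+|\sigma'|}. \tag{A1}$$

Here $R=\max(e^{\rho_+},1/\rho_-)$, and $f_j=1$ unless $1\le j\le\lceil t\rceil$. Positive constants $c,C$ depend only on $K$ and $R$, unless a subscript indicates otherwise. We write $\nu(g)$ for the mean of $g$ under a law $\nu$.

Let $W_j=R^{2|X_j|+2|X_{j+1}|}$. Call $g$ *$j$-local* if it is a function of $X_{j-1},X_j,X_{j+1}$ with $|g|\le W_j$. Define

$$\pi_s(X)=\mathbf 1_{s\notin X}\,\frac{f(X\cup s)}{f(X)}.$$

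For $s\in B_j$, (A1) shows that $R^{-5}\pi_s$ is $j$-local, and that $\pi_s\ge R^{-5}/W_j$ whenever $s\notin X$.

A strictly positive law $\nu$ on the subsets of $G\subset H$ has *fugacities* $u_s(X)$, defined for $s\in G\setminus X$ by

$$\nu(X\cup s)=\nu(X)\,\pi_s(X)\,u_s(X).$$

Summing over $X$ gives

$$\nu(s\in X)=\nu(\pi_su_s). \tag{A2}$$

The tilted law $\mu_z$ on the subsets of $G$ has the constant fugacities $z_s$.

For $M$ neurons sharing the spikes $G$, define

$$\nu^{M,G}(X)=\frac{f(X)Z_{M-1}(G\setminus X)}{Z_M(G)},\qquad w^{M,G}_s=\frac{Z_M(G\setminus s)}{Z_M(G)} .$$

Let $z^{M,G}$ solve (4) with $(M,G)$ in place of $(N,H)$. By symmetry, $\nu^{M,G}(s\in X)=1/M$. The fugacities of $\nu^{M,G}$ are $w_s^{M-1,G\setminus X}$. Furthermore,

$$\frac1{w_s^{M,G}}=M\,\nu^{M,G\setminus s}(\pi_s),\qquad
w^{M,G}_s=\nu^{M,G}\big(\mathbf 1_{s\notin X}\,w_s^{M-1,G\setminus X}\big). \tag{A3}$$

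The first identity follows by choosing the neuron that receives $s$. The second follows by expanding $Z_M(G\setminus s)$ over the spikes of the first neuron.

**Proposition.** *For all $G\subset H$, all $j$ and all $j$-local $g$,*

$$|\nu^{N,G}(g)-\mu_{z^{N,G}}(g)|\le C/N.$$

This implies (8), because $\rho_H(t|X)/\rho_+$ is $\lceil t\rceil$-local. We prove the Proposition after four lemmas.

### 2. A priori bounds

**Lemma 1.** *There is an interval $I=[c_1/N,C_1/N]$ that contains all $w_s^{M,G}$ and $z_s^{M,G}$ with $N/3\le M\le N$. Every law with fugacities in $I$ satisfies $\nu(b^{|X_j|})\le C_b$ for all $b\ge1$ and all $j$.*

*Proof.* Suppose first only that the fugacities of $\nu$ are at most $C_1/N$. Then (A1) gives

$$\nu(X)\le\nu(X\setminus X_j)\,R^{4+2|X_{j+1}|}\,(RC_1/N)^{|X_j|}.$$

Sum over $X_j$, using $|B_j|\le KN$. For $b\ge R^4$ we obtain

$$\nu(b^{|X_j|})\le R^4e^{bRC_1K}\,\nu(R^{2|X_{j+1}|})\le R^4e^{bRC_1K}\,\nu(b^{|X_{j+1}|})^{1/2}.$$

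Backward induction from an empty block proves the moment bound.

Now let $s\in B_j$. Under $\nu^{M,G\setminus s}$ with $M\ge N/4$, and under $\mu_{z^{M,G}}$ with $M\ge N/3$, the mean of $|X_j|+|X_{j+1}|$ is at most $8K$. With probability at least $1/4$, this count is at most $16K$ and $s\notin X$. Hence the mean of $\pi_s$ is at least $c$ under both laws. Equations (A2) and (A3) now give the upper bounds on $z$ and $w$.

If $M\ge N/3$, then $M-1\ge N/4$. The moment bound therefore applies to both laws, so the mean of $\pi_s$ is at most $C$. This gives the lower bounds. ∎

By Hölder's inequality, the moment bound extends to the total count in any fixed number of blocks.

**Lemma 2.** *Let $0<z_s\le C_1/N$. Under $\mu_z$ the blocks form a Markov chain whose transition probabilities satisfy*

$$c\,R^{-|\sigma'|}z^{\sigma'}\le p_j(\sigma,\sigma')\le C\,R^{|\sigma'|}z^{\sigma'}. \tag{A4}$$

*There is $\lambda=\lambda(K,R)\in(0,1)$ such that the laws of $X_{j+k}$ given two values of $X_j$ differ by at most $\lambda^k$ in total variation. The covariance matrix $\Sigma$ of the indicators $\mathbf 1_{s\in X}$ satisfies*

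$$|\Sigma_{ss'}|\le Cz_sz_{s'}\lambda^{|j(s)-j(s')|}\qquad(s\ne s'). \tag{A5}$$

*If all $z_s\in I$, then also $\Sigma\ge (c/N)\,\mathrm{Id}$.*

*Proof.* Define backward weights by

$$\psi_{j-1}(\sigma)=\sum_{\sigma'}f_j(\sigma,\sigma')z^{\sigma'}\psi_j(\sigma'),$$

with $\psi_j=1$ for $j\ge\lceil t\rceil$. Then $p_j(\sigma,\sigma')=f_j(\sigma,\sigma')z^{\sigma'}\psi_j(\sigma')/\psi_{j-1}(\sigma)$.

Let $r_j=\max\psi_j/\min\psi_j$, and let $Q$ be the product law proportional to $(z/R)^{\sigma'}$ on block $j$. By (A1) and the Cauchy–Schwarz inequality,

$$r_{j-1}\le R^2\,\frac{Q(R^{2|\sigma'|}\psi_j)}{Q(\psi_j)}\le R^2\big(r_j\,Q(R^{4|\sigma'|})\big)^{1/2}\le Cr_j^{1/2}.$$

Thus all $r_j$ are bounded by a constant, and (A4) follows. In particular $p_j(\sigma,\emptyset)\ge c$, which gives the contraction in total variation.

By (A4), conditionally on the preceding block, a spike $s$ is present with probability at most $Cz_s$. Two spikes $s,s'$ of one block are both present with probability at most $Cz_sz_{s'}$. Together with the contraction, this proves (A5).

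For the last claim, condition on the odd blocks, which makes the even blocks independent. With probability at least $c$, both neighbors of a given even block are empty. Its conditional law then gives mass at least $c$ to $\emptyset$ and at least $c/N$ to each singleton. Therefore

$$\operatorname{Var}\Big(\sum_{s\in X}y_s\Big)\ge\frac cN\sum_{j(s)\text{ even}}y_s^2.$$

Averaging with the same bound for the odd blocks finishes the proof. ∎

### 3. Comparison with a tilted law

The next lemma is a comparison estimate of Dobrushin type [21]. It requires the fugacities to be close only in mean square.

**Lemma 3.** *There is $\gamma=\gamma(K,R)>0$, with $e^{-\gamma}\ge\lambda$, for which the following holds. Let $\nu$ and $\mu=\mu_z$ be laws on the subsets of $G$, with fugacities $u_s(X)$ and $z_s$ in $I$. Set*

$$\delta_k^2=N\sum_{s\in G\cap B_k}\nu\big(\mathbf 1_{s\notin X}(u_s-z_s)^2\big).$$

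*Then every $j$-local $g$ satisfies*

$$|\nu(g)-\mu(g)|\le C\sum_ke^{-\gamma|k-j|}\delta_k.$$

*Proof.* For a signed measure, let $|\cdot|_j$ be the total variation of its $(X_j,X_{j+1})$ marginal, weighted by $W_j$. Write $X_{<j}$ for the blocks before $j$, and put

$$d_j=\nu\Big(\big|\nu(\cdot|X_{<j})-\mu(\cdot|X_{<j})\big|_j\Big).$$

*Step 1: propagation of errors.* Let $g$ be $m$-local and let $j\le m$. Put $g_k=\mu(g|X_{\le k})$ for $k<m$, and $g_m=g$. Telescoping gives

$$\nu(g|X_{<j})-\mu(g|X_{<j})=\sum_{k=j}^m\nu\Big(\nu(g_k|X_{<k})-\mu(g_k|X_{<k})\,\Big|\,X_{<j}\Big).$$

For $k<m$, Lemma 2 shows that $g_k$ is a function of $X_k$ with oscillation at most $C\lambda^{m-k}$. Hence

$$\nu\Big(\big|\nu(g|X_{<j})-\mu(g|X_{<j})\big|\Big)\le C\sum_{k=j}^m\lambda^{m-k}d_k. \tag{A6}$$

The same bound holds if $g$ is chosen depending on $X_{<j}$.

*Step 2: influence of a distant block.* Let $m=j+L$ with $L\ge3$, and let $\Lambda=G\cap(B_j\cup\dots\cup B_{m-1})$. Denote by $\nu_\Lambda$ and $\mu_\Lambda$ the conditional laws given $X\setminus\Lambda$.

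By Bayes' rule, the $(X_j,X_{j+1})$ marginal of $\mu_\Lambda$ has density

$$\frac{\mu(X_m|X_{j+1})}{\mu(X_m|X_{j-1})}$$

with respect to that of $\mu(\cdot|X_{j-1})$. Numerator and denominator are averages of $p_m(\cdot,X_m)$ over two laws of $X_{m-1}$ that differ by at most $\lambda^{L-2}$. By (A4),

$$|\mu_\Lambda-\mu(\cdot|X_{j-1})|_j\le C\lambda^LR^{2|X_m|},\qquad \mu_\Lambda(W_j)\le CR^{2|X_m|}. \tag{A7}$$

*Step 3: the error inside the window.* For $s\in X\cap\Lambda$, let $X^{(s)}$ be $X$ with the spikes of $\Lambda$ at times $\ge s$ deleted. Inserting the spikes of $X\cap\Lambda$ in increasing order shows that

$$\mu_\Lambda=\frac{r\,\nu_\Lambda}{\nu_\Lambda(r)},\qquad r=\prod_{s\in X\cap\Lambda}\frac{z_s}{u_s(X^{(s)})}.$$

Consequently $\mu_\Lambda-\nu_\Lambda=(r-1)\nu_\Lambda+(1-\nu_\Lambda(r))\mu_\Lambda$. With $\ell(X)=|X_j|+\dots+|X_m|$, we have

$$|r-1|\le C^{\ell(X)}N\sum_{s\in X\cap\Lambda}|u_s(X^{(s)})-z_s|.$$

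Using the second bound in (A7), we get

$$\nu\big(|\nu_\Lambda-\mu_\Lambda|_j\big)\le CN\sum_{s\in\Lambda}\sum_{X\ni s}\nu(X)\,C^{\ell(X)}\,|u_s(X^{(s)})-z_s|.$$

Write $X$ as the disjoint union of $X^{(s)}$, $\{s\}$ and a set $\omega\subset\Lambda$. By (A1) and the bound on the fugacities,

$$\nu(X)\le C_L\,C^{\ell(X)}N^{-1-|\omega|}\,\nu(X^{(s)}).$$

Here $\ell(X)=\ell(X^{(s)})+1+|\omega|$, and $\sum_\omega(C/N)^{|\omega|}\le e^{CKL}$. Summing over $\omega$ therefore gives

$$\nu\big(|\nu_\Lambda-\mu_\Lambda|_j\big)\le C_L\sum_{s\in\Lambda}\nu\big(\mathbf 1_{s\notin X}\,C^{\ell}\,|u_s-z_s|\big)\le C_L\sum_{k=j}^m\delta_k. \tag{A8}$$

The last step uses Cauchy–Schwarz, Lemma 1 and $|B_k|\le KN$.

*Step 4: closing the estimate.* As measures for $(X_j,X_{j+1})$,

$$\nu(\cdot|X_{<j})-\mu(\cdot|X_{<j})=\nu\big(\nu_\Lambda-\mu_\Lambda\,\big|\,X_{<j}\big)+\nu(U|X_{<j})-\mu(U|X_{<j}),$$

where $U=\mu_\Lambda-\mu(\cdot|X_{j-1})$ depends only on $X_{j-1}$ and $X_m$. Apply (A8) to the first term, and (A6) and (A7) to the remaining difference. This yields

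$$d_j\le C_L\sum_{k=j}^{j+L}\delta_k+C\lambda^L\sum_{k=j}^{j+L}d_k,$$

with $C$ independent of $L$.

Fix $L$ so that $C\lambda^L(L+1)\le1/4$. Then fix $\gamma>0$ so that $e^{\gamma L}\le2$ and $e^{-\gamma}\ge\lambda$. Multiply by $e^{-\gamma|j-i|}$ and sum over $j$. Only finitely many $d_j$ are nonzero, so the last term can be absorbed on the left:

$$\sum_je^{-\gamma|j-i|}d_j\le C\sum_ke^{-\gamma|k-i|}\delta_k.$$

The lemma follows from (A6), with the conditioning placed before the first nonempty block. ∎

### 4. Stability of the tilt

For a constant $\beta\in(0,\gamma/2]$, fixed below, define the Hilbert norms

$$\|y\|_j^2=N\sum_se^{-\beta|j(s)-j|}\,y_s^2 .$$

A vector with entries $O(N^{-1})$ has norm $O(1)$, and one with entries $O(N^{-2})$ has norm $O(1/N)$. By Cauchy–Schwarz, any real numbers $v_k$ satisfy

$$\sum_ie^{-\beta|i-j|}\Big(\sum_ke^{-\gamma|k-i|}v_k\Big)^2\le C\sum_ke^{-\beta|k-j|}v_k^2. \tag{A9}$$

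Write $m_s(z)=\mu_z(s\in X)$.

**Lemma 4.** *For a sufficiently small $\beta=\beta(K,R)$, the following hold for all $j$.*

*(a) If $z,z'\in I^G$, then $\|z-z'\|_j\le C\|m(z)-m(z')\|_j$.*

*(b) Let $Y\subset G$ and $N/3\le M'\le M\le N$, with $M-M'\le1$. As vectors on $G\setminus Y$,*

$$\|z^{M',G\setminus Y}-z^{M,G}\|_j^2\le \frac C{N^2}\Big(1+\sum_ke^{-\beta|k-j|}|Y_k|^2\Big).$$

*Proof.* (a) We use the weighting argument of Combes and Thomas [22]. Put $\theta=\ln z-\ln z'$. Then $m(z)-m(z')=\bar\Sigma\theta$, where $\bar\Sigma$ is the average of the covariance matrices along the segment from $\ln z'$ to $\ln z$.

Let $\Omega$ be the diagonal matrix with entries $e^{-\beta|j(s)-j|/2}$. By (A5), all absolute row and column sums of $\Omega\bar\Sigma\Omega^{-1}-\bar\Sigma$ are at most

$$\frac CN\sum_{k\ge1}\lambda^k\big(e^{\beta k/2}-1\big)\le\frac{C\beta}N.$$

Since $\bar\Sigma\ge(c/N)\mathrm{Id}$, a small enough $\beta$ gives

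$$\langle\Omega\theta,\Omega\bar\Sigma\theta\rangle\ge\frac c{2N}|\Omega\theta|^2.$$

Hence $|\Omega\theta|/N\le C|\Omega\bar\Sigma\theta|$. The claim follows from $|z_s-z'_s|\le C_1|\theta_s|/N$.

(b) Multiply the fugacities $z_{s'}^{M,G}$, $s'\in Y$, by a common factor $v\in(0,1]$. For $s\notin Y$,

$$\frac{dm_s}{dv}=\frac1v\sum_{s'\in Y}\Sigma_{ss'}.$$

By (A5), this is bounded in absolute value by $CN^{-2}\sum_ke^{-\gamma|k-j(s)|}|Y_k|$. The limit $v\to0$ deletes the spikes of $Y$. Thus the restriction of $z^{M,G}$ to $G\setminus Y$ has marginals that differ from $1/M$ by at most this amount. Also $|1/M-1/M'|\le C/N^2$. Now apply (a) on $G\setminus Y$, followed by (A9). ∎

### 5. Removing one neuron

*Proof of the Proposition.* For $N/3\le M\le N$, define

$$\varepsilon_M=\sup_{G\subset H,\ j}\|w^{M,G}-z^{M,G}\|_j .$$

By Lemma 1, $\varepsilon_M\le C$. Fix $G$, $j$ and $M$ with $M-1\ge N/3$. Abbreviate $\nu=\nu^{M,G}$, $w=w^{M,G}$, $z=z^{M,G}$ and $\|\cdot\|=\|\cdot\|_j$. Let $u_s(X)=w_s^{M-1,G\setminus X}$ be the fugacities of $\nu$, and set

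$$y_s(X)=\mathbf 1_{s\notin X}\big(u_s(X)-z_s\big),\qquad \bar y=\nu(y).$$

We make three estimates. First, insert $z^{M-1,G\setminus X}$ between $u$ and $z$. Lemma 4(b) and the moment bound of Lemma 1 give

$$\nu(\|y\|^2)^{1/2}\le\varepsilon_{M-1}+C/N. \tag{A10}$$

Second, (A3) gives $\bar y_s=w_s-(1-1/M)z_s$, so

$$\|\bar y-(w-z)\|\le C/N. \tag{A11}$$

Third, let $D_s=\mathbf 1_{s\notin X}(u_s-w_s)$. Both $\mu_z$ and $\nu$ give each spike probability $1/M$. By (A2),

$$m_s(w)-m_s(z)=w_s\mu_w(\pi_s)-\nu(\pi_su_s)=w_s\big[\mu_w(\pi_s)-\nu(\pi_s)\big]-\nu(\pi_sD_s).$$

Apply Lemma 3 to $\nu$ and $\mu_w$, for which $\delta_k^2=N\sum_{s\in G\cap B_k}\nu(D_s^2)$. Since $\nu(\pi_s^2)\le C$, we obtain

$$|m_s(w)-m_s(z)|\le\frac CN\sum_ke^{-\gamma|k-j(s)|}\delta_k+C\,\nu(D_s^2)^{1/2}.$$

By (A9) and Lemma 4(a),

$$\|w-z\|\le C\,\nu(\|D\|^2)^{1/2}. \tag{A12}$$

Now $|D_s|\le|y_s-(w_s-z_s)|$. Combining (A11) and (A12) therefore gives a constant $C_*$ with

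$$\|\bar y\|^2\le C_*\,\nu(\|y-\bar y\|^2)+C_*/N^2.$$

In a Hilbert norm, $\nu(\|y-\bar y\|^2)=\nu(\|y\|^2)-\|\bar y\|^2$. Moving the last term to the left side yields

$$\|\bar y\|\le q\,\nu(\|y\|^2)^{1/2}+\frac1N,\qquad q=\sqrt{\frac{C_*}{1+C_*}}<1 .$$

With (A10) and (A11), and after taking the supremum over $G$ and $j$, this becomes

$$\varepsilon_M\le q\,\varepsilon_{M-1}+C/N.$$

Iterating from $\lceil N/3\rceil$, we find

$$\varepsilon_{N-1}\le Cq^{\,N-1-\lceil N/3\rceil}+\frac{C}{(1-q)N}\le\frac{C}{N}.$$

For $M=N$, (A10) now gives $\nu(\|y\|_k^2)\le C/N^2$ for every $k$. Thus Lemma 3 applies to $\nu^{N,G}$ and $\mu_{z^{N,G}}$ with all $\delta_k\le C/N$. This proves the Proposition, and with it (8). ∎

### 6. The likelihood

Define $F_G$ and $V(G)$ as in (5), for $G\subset H$. Let $s\in G$, and let $z'$ be the restriction of $z$ to $G\setminus s$. Then

$$F_G(z)=F_{G\setminus s}(z')\big(1+z_s\,\mu_{z'}(\pi_s)\big).$$

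The minimum over $z_s$ is attained at $z_s\mu_{z'}(\pi_s)=1/(N-1)$. With $c_N=(N-1)\ln\frac N{N-1}=1+O(1/N)$, it follows that

$$V(G)=c_N+\min_{z'}\Big[N\ln F_{G\setminus s}(z')-\sum_{s'}\ln z'_{s'}+\ln\big(N\mu_{z'}(\pi_s)\big)\Big].$$

Hence $V(G)-V(G\setminus s)-c_N$ is at most the value of $\ln(N\mu_{z'}(\pi_s))$ at $z'=z^{N,G\setminus s}$. It is at least the value at the restriction of $z^{N,G}$.

By Lemma 4(b) with $Y=\{s\}$ and Lemma 3, the two corresponding means of $\pi_s$ differ by $O(1/N)$. By the Proposition, both lie within $O(1/N)$ of $\nu^{N,G\setminus s}(\pi_s)$. All three means are at least $c$, by (A4) and the proof of Lemma 1. Using (A3), we conclude that

$$V(G)-V(G\setminus s)-1=\ln Z_N(G)-\ln Z_N(G\setminus s)+O(1/N).$$

Since $V(\emptyset)=\ln Z_N(\emptyset)$, adding the $n$ spikes one at a time proves (9). ∎

## Appendix B: Detailed derivation of Theorem 2

The two conditional laws are equivalent, with log-likelihood ratio [17]

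$$\mathcal L=\ln\frac{d\mathbb P}{d\hat{\mathbb P}}=\sum_{s}\ln\frac{a(s)}{\hat a(s)}-N\int_{t_0}^{t_0+T}(a-\hat a)\,dt.$$

The sum runs over the spikes in $[t_0,t_0+T)$. On $E$, Theorem 1 gives $|r-1|\le C/N$ for $r=a/\hat a$. There are at most $KNT$ spikes, so $|\mathcal L|\le CT$ on $E$.

For $\alpha\ge1$, let $\mathcal M_\alpha$ be the density, with respect to $\hat{\mathbb P}$, of the process with intensity $N\hat a\,r^\alpha$. It has mean one, and

$$e^{\alpha\mathcal L}=\mathcal M_\alpha\exp\Big(N\int\hat a\,\big[r^\alpha-1-\alpha(r-1)\big]\,dt\Big).$$

For $\alpha\le N$, Taylor's formula bounds the square bracket on $E$ by $C\alpha(\alpha-1)/N^2$. For $\alpha>N$ we use $|\mathcal L|\le CT$ instead. In both cases,

$$\hat{\mathbb E}\big[e^{\alpha\mathcal L}\mathbf 1_E\big]\le e^{\alpha(\alpha-1)\epsilon^2},\qquad\epsilon^2=CT/N.$$

Put $J=-\ln\mathbb P(E)$ and $\hat J=-\ln\hat{\mathbb P}(E)$. The standard change of measure with Hölder's inequality gives

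$$J\ge(1-1/\alpha)\,\hat J-(\alpha-1)\,\epsilon^2.$$

If $\hat J^{1/2}>\epsilon$, the choice $\alpha=\hat J^{1/2}/\epsilon$ yields $J^{1/2}\ge\hat J^{1/2}-\epsilon$. Otherwise this inequality is trivial. Exchanging the two laws proves (11). ∎

## Appendix C: Detailed derivation of Theorem 3

Write $\mathbb P_\xi$ for the network started in state $\xi$. Take two states $\xi,\xi'$ and relabel the neurons to attain the minimum in $d$. Along any common continuation, the hazards agree after one time unit. By the Lipschitz property they satisfy

$$\sum_i\int|\rho_i-\rho_i'|\,dt\le CN\,d(\xi,\xi').$$

Apply the change of measure of Appendix B to the labeled spikes, bounding the square bracket by $C_\alpha|r-1|$. For every event $E$ of the pooled continuation and every $\alpha>1$, we obtain

$$\mathbb P_\xi(E)\le e^{C_\alpha N d(\xi,\xi')}\;\mathbb P_{\xi'}(E)^{1-1/\alpha}. \tag{C1}$$

Fix $\epsilon\in(0,1/4)$, and put $T=\lceil N^{4/3}\rceil$ and $T'=\lceil N^{3/4}\rceil$. Let $\mathcal G$ be the set provided by (R). Pick $\xi_*\in\mathcal G$ and define

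$$\Delta=\min\big\{B+1,\ -N^{-1}\ln\mathbb P_{\xi_*}(\Theta\le2T)\big\}.$$

Choose first $\alpha$ large and then $\delta$ small, independently of $N$. By (C1), every $\xi\in\mathcal G$ then satisfies $\mathbb P_\xi(\Theta\le2T)\le e^{-N(\Delta-\epsilon)}$. If $\Delta<B+1$, it also satisfies $\mathbb P_\xi(\Theta\le2T)\ge e^{-N(\Delta+\epsilon)}$.

By (R), the probability of neither escaping nor visiting $\mathcal G$ within time $u$ is at most $2^{-\lfloor u/N^{1/4}\rfloor}$, from every state. For $u=T$ this is smaller than any exponential in $N$. The strong Markov property therefore gives, for large $N$,

$$\mathbb P(T'<\Theta\le2T)\le e^{-c\sqrt N}+e^{-N(\Delta-\epsilon)}, \tag{C2}$$

$$\mathbb P\big(k+T<\Theta\le k+2T\,\big|\,H(k)\big)\le2e^{-N(\Delta-\epsilon)}, \tag{C3}$$

$$\mathbb P\big(\Theta\le k+3T\,\big|\,H(k)\big)\ge\tfrac12e^{-N(\Delta+\epsilon)}\qquad\text{if }\Delta<B+1. \tag{C4}$$

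The last two bounds hold for every integer $k\ge0$ and every history with $\Theta>k$, because they hold for every state at time $k$.

Choose $K$ so that (10) is at most $e^{-N(B+3)}$. Under either law, the history is then $K$-bounded up to time $e^{N(B+2)}$ with probability tending to one. The probability of a violation within one window of length $3T$ is negligible compared with the bounds (C2)–(C4).

On such a window, the right side of (11) is $O(N^{1/6})=o(\sqrt N)$. Consequently (C3) and (C4) hold for $\hat{\mathbb P}$ and $K$-bounded $H(k)$, with $2\epsilon$ in place of $\epsilon$.

We claim that under both laws $\Theta\ge e^{N(\Delta-3\epsilon)}$ with probability tending to one. This is trivial for those $N$ with $\Delta\le3\epsilon$. For the others, consider three ranges of time.

- Escape by time $T'$ has vanishing probability under $\mathbb P$ by assumption. The same holds under $\hat{\mathbb P}$ by (11), since $T'/N\to0$.
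- Escape in $(T',2T]$ has $\mathbb P$-probability at most $2e^{-c\sqrt N}$ by (C2). Its $\hat{\mathbb P}$-probability vanishes by (11), since $N^{1/6}=o(N^{1/4})$.
- Later escape before time $e^{N(\Delta-3\epsilon)}$ has vanishing probability under both laws, by summing (C3) over multiples $k$ of $T$.

This proves the claim. Since $\mathbb P(\Theta\le e^{BN})\to1$, it forces $\Delta\le B+3\epsilon<B+1$ for large $N$. Hence (C4) applies. Using it on successive windows of length $3T$ shows that $\Theta\le e^{N(\Delta+3\epsilon)}$ with probability tending to one, under both laws.

Finally, let $\Delta_N$ be a median of $N^{-1}\ln\Theta$ under $\mathbb P$. It does not depend on $\epsilon$, and it lies within $3\epsilon$ of $\Delta$ for large $N$. Since $\epsilon$ can be taken arbitrarily small, the theorem follows. ∎

## References

1. X.-J. Wang, Neuron **36**, 955 (2002).
2. M. Deger, T. Schwalger, R. Naud, and W. Gerstner, Phys. Rev. E **90**, 062704 (2014).
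3. W. Gerstner, Neural Comput. **12**, 43 (2000).
4. R. Naud and W. Gerstner, PLoS Comput. Biol. **8**, e1002711 (2012).
5. T. Schwalger, M. Deger, and W. Gerstner, PLoS Comput. Biol. **13**, e1005507 (2017).
6. V. Schmutz, E. Löcherbach, and T. Schwalger, SIAM J. Appl. Dyn. Syst. **22**, 996 (2023).
7. J. Chevallier, Stoch. Process. Appl. **127**, 3870 (2017).
8. V. Schmutz, Stoch. Process. Appl. **149**, 39 (2022).
9. J. Chevallier, Electron. J. Probab. **22**, no. 42 (2017).
10. I. Csiszár, Ann. Probab. **12**, 768 (1984).
11. P. Diaconis and D. A. Freedman, J. Theor. Probab. **1**, 381 (1988).
12. I. Haasler, A. Ringh, Y. Chen, and J. Karlsson, arXiv:1905.09119; R. Singh, I. Haasler, Q. Zhang, J. Karlsson, and Y. Chen, arXiv:2003.13933.
13. R. Sinkhorn, Ann. Math. Stat. **35**, 876 (1964).
14. N. Linial, A. Samorodnitsky, and A. Wigderson, Combinatorica **20**, 545 (2000).
15. P. McCullagh, J. Stat. Comput. Simul. **84**, 404 (2014).
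16. Z. Harchaoui, L. Liu, and S. Pal, *Asymptotics of discrete Schrödinger bridges via chaos decomposition*, Bernoulli **30** (2024).
17. P. Brémaud, *Point Processes and Queues* (Springer, 1981).
18. M. Mézard, G. Parisi, and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, 1987).
19. A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008).
20. K.-O. Widman, Manuscripta Math. **5**, 299 (1971).
21. R. L. Dobrushin, Theory Probab. Appl. **15**, 458 (1970).
22. J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).
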